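\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vis}{\mathrm{vis}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{An Exponential Quantum Query Speedup over Gradient Methods\\
for Escaping from a Random Degenerate Saddle Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an exponential separation between quantum evaluation queries and exact classical
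gradient queries for minimizing a random cubic polynomial. The polynomial is a spiked Gaussian
tensor of shape $m\times n\times n$, with a spike of rank $r$ and fixed strength $\lambda>1$. It
has a degenerate saddle point at the origin, and its minimum over the product of two unit balls
tends to $-(\lambda+1/\lambda)$. Let $r=m$ and $\log n\ll m\le n^{o(1)}$. In the query model with
real registers, our quantum algorithm comes within any fixed $\epsilon$ of the global minimum with
high probability, using $O(\log n)$ evaluation queries. For every fixed $\delta>0$, a classical
algorithm with $n^{1-\delta}$ queries to values, gradients and Hessian-vector products does no
better than $-2-o(1)$, the level of pure noise. The source of the speedup is the zero-point energy
of a Gaussian wave packet, which exerts an almost noiseless force toward the deep valley of the
landscape. We also prove that this valley is located by the Schr\"odinger equation itself, run for
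time $O(\log^2 n)$ with the objective as a smoothly switched potential.
\end{abstract}

\section{Introduction}
A basic question about quantum algorithms for continuous optimization is whether they can
substantially outperform gradient methods. Jordan's algorithm~\cite{jordan} obtains a gradient from
$O(1)$ quantum evaluations, which is an exponential saving over classical evaluations. In most
applications, however, a classical gradient costs about as much as a function value. The relevant
classical competitor therefore has a gradient oracle.

Zhang, Leng and Li~\cite{zll} proposed to escape from a saddle point by placing a Gaussian wave
packet on it and simulating the Schr\"odinger equation. They saved a power of $\log n$ over the
gradient methods of the time. They also raised the prospect of more than quadratic speedups, and
asked whether wave dynamics helps to leave poor local minima and to approach global minima. Later
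results were discouraging. The logarithmic saving was matched classically~\cite{zl21}. In high
dimension, quantum queries do not improve the worst-case rates for smooth convex
optimization~\cite{gkns} or for finding stationary points~\cite{zl23}.

In this paper we show that a Gaussian wave packet can nevertheless be exponentially better than
every classical gradient method, on a landscape as simple as a random cubic form. The advantage
comes from the global phase of the packet, which is left uncomputed in~\cite{zll} because it does
not affect the variance. When the curvature felt by the packet depends on other variables, this
phase becomes a force on those variables.

Our landscape is a spiked tensor model~\cite{rm} with one short mode. Draw the following objects
independently:
\begin{itemize}
\item a uniformly random unit vector $a\in\R^m$;
\item a matrix $U\in\R^{n\times r}$ with independent $\mathcal N(0,1/n)$ entries;
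\item GOE matrices $W_1,\dots,W_m\in\R^{n\times n}$, that is, symmetric Gaussian matrices with
variance $1/n$ off the diagonal and $2/n$ on it.
\end{itemize}
For $x\in\R^m$ and $y\in\R^n$, define
\begin{align}\label{eqn:model}
M_i=W_i+\lambda a_iUU^T,\qquad M(x)=\sum_{i=1}^m x_iM_i,\qquad f(x,y)=-y^TM(x)y,
\end{align}
and define $W(x)$ in the same way as $M(x)$. The goal is to minimize $f$ over $\|x\|,\|y\|\le1$.
One can think of $m$ noisy layers that share $r$ latent factors, with unknown signed weights
$a_i$. The origin is a degenerate saddle point of $f$, since the gradient and the Hessian both
vanish there. Noise alone offers a descent to $-2$ for every unit $x$. The deeper valley is
confined to a cone around $a$, whose solid angle is exponentially small in $m$.

Throughout the paper, $n\to\infty$, ``with high probability'' means with probability $1-o(1)$ over
the instance and the algorithm, and we assume that
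\begin{align}\label{eqn:standing}
\lambda>1\text{ is fixed},\qquad m/\log n\to\infty,\qquad m,r=o(n).
\end{align}
Under \eqref{eqn:standing} the minimum of $f$ tends to $-(\lambda+1/\lambda)$; see
Lemma~\ref{lem:landscape}.

\subsection{Contributions}
As in~\cite{zll,chl}, quantum registers hold real numbers, and the \emph{quantum evaluation oracle}
adds $f(x,y)$ to an output register. After a Fourier transform of that register, a query is the
phase $e^{isf(x,y)}$ for a real $s$ of our choice. A \emph{classical query} returns $f$,
$\nabla f$ and one Hessian-vector product at a chosen point, all exactly. Both kinds of queries
can be made anywhere in $\R^{m+n}$, and computation between queries is free.

\begin{theorem}[Main result]\label{thm:main}
Assume \eqref{eqn:standing} and $r=m\le n^{o(1)}$. Fix $\epsilon,\delta\in(0,1)$, and let $f$ be
drawn as in \eqref{eqn:model}.
\begin{enumerate}
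\item A quantum algorithm with $O(\log n)$ evaluation queries outputs, with high probability, a
feasible point with $f\le\min f+\epsilon$.
\item If a randomized classical algorithm makes at most $n^{1-\delta}$ queries and outputs a
feasible point, then with high probability that point has $f\ge-2-\epsilon$.
\end{enumerate}
\end{theorem}

This follows from Theorems~\ref{thm:quantum} and~\ref{thm:classical}, which also cover $m$ and $r$
of polynomial size. The classical bound is tight up to a factor $n^{o(1)}$, because $mn$ gradients
determine $f$. The ratio $(\lambda+1/\lambda)/2$ between the two attainable values can be any
large constant.

\begin{table}[htbp]
\centering
\begin{tabular}{cccc}
\hline
Access to $f$ & Cost & Value reached & Reference\\ \hline
Gradient, Hessian-vector product & $n^{1-\delta}$ queries & at best $-2-o(1)$ &
Theorem~\ref{thm:classical}\\
Gradient & $n^{1+o(1)}$ queries & $\min f$ & learn all of $f$\\
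Quantum evaluation & $O(\log n)$ queries & $\min f+\epsilon$ & Theorem~\ref{thm:quantum}\\ \hline
\end{tabular}
\caption{Minimizing the random cubic \eqref{eqn:model} when $\log n\ll m=r\le n^{o(1)}$.}
\end{table}

Technically, the quantum algorithm keeps $y$ in the ground state of a harmonic oscillator whose
stiffness is perturbed by $M(x)$. The ground state energy depends on $x$, and its gradient is a
force of order $r$ along $a$. Classical thermal motion of $y$ produces a similar mean force, but
with fluctuations of order $\sqrt n$ in each coordinate. The ground state is an eigenstate, so
these fluctuations are absent. The classical lower bound shows that no adaptive strategy can
remove them cheaply. Its difficulty is that the span of the answers already contains $M(a)y$ for
each queried $y$, and the power method on $M(a)$ would succeed in $O(\log n)$ steps.

The result has two further features.
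\begin{itemize}
\item \emph{Plain wave dynamics suffices.} For $r\ge m$, the direction $a$ is found by evolving a
Gaussian packet under the Schr\"odinger equation for time $O(\log^2n)$, with a harmonic trap and a
smooth pulse of the objective as the potential (Theorem~\ref{thm:schrodinger}).
\item \emph{Escape from poor local minima.} Adding known terms in $\|y\|$ turns $f$ into a quartic
with a flat valley of poor local minima. Under the assumptions of Theorem~\ref{thm:main}, the same
separation holds for finding any point below that valley (Corollary~\ref{cor:local}).
\end{itemize}
This answers the question of~\cite{zll} about global minima affirmatively for this family of
landscapes. Our statements are average-case and concern queries or evolution time. A query involves
about $n$ numbers, so they do not give an exponential saving in gates.

\subsection{Related Work}
Exponential savings in the dimension are known against classical algorithms that see only function
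values, including noisy ones~\cite{jordan,gzl}. An exact gradient oracle removes them. Quantum
tunneling and related mechanisms for global optimization are studied in~\cite{lsl,herman}. Leng,
Wu, Wu and Zheng~\cite{lwwz} prove a separation between polynomial and subexponential complexity
by compiling a hard oracle problem into a specially designed objective. That separation is
incomparable to ours, since a polynomial of fixed degree can always be learned with polynomially
many queries. We are not aware of an earlier exponential query separation from exact gradient
methods for minimizing a polynomial of fixed degree.

Quantum matrix-vector queries were introduced by Childs, Hung and Li~\cite{chl}, and we use their
equivalence between such queries and bilinear phases. Linear or nearly linear lower bounds over the
reals, for the trace, the determinant and convex minimization, appear in~\cite{childs,aug}. They
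do not obstruct our algorithm, which needs traces only to an accuracy comparable to the operator
norm when $r=m$.

Several of our ingredients have precedents. Partial traces were used for tensor PCA
in~\cite{hsss,adgm}. The selection among degenerate minima by zero-point energy is known in physics
as quantum order by disorder~\cite{shender}. The factorization of a rotation into three shears is
classical~\cite{paeth}, and it is used to simulate the harmonic oscillator in~\cite{jain}. Vacuum
phases of quadratic evolutions are computed in~\cite{quesada}. The closest classical lower bounds
are those of Simchowitz, El Alaoui and Recht for one spiked Wigner matrix~\cite{ser}, whose
Gaussian conditioning we use, and those for trace estimation~\cite{hutch}. Neither implies ours.
The former is logarithmic in $n$ for a fixed spectral gap, and an optimization algorithm need not
estimate any trace.

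\subsection{Open Questions}
\begin{itemize}
\item Is there such a separation for a worst-case class of functions defined by smoothness and
geometric conditions alone?
\item Is a more than quadratic query speedup possible for ordinary tensor PCA, where $m=n$ and
$r=1$?
\item Losses of overparameterized models often have flat valleys of minima. Can the zero-point
force move along them faster than stochastic gradient noise does?
\end{itemize}

\subsection{Organization}
Section~\ref{sec:wave} analyzes the Schr\"odinger dynamics. Section~\ref{sec:oracle} gives the
query algorithm, and Section~\ref{sec:lower} proves the classical lower bound. Facts about the
landscape and the known results that we use are collected in Appendix~\ref{app:aux}. For matrices,
$\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Constants may depend on
$\lambda$, $\epsilon$ and $\delta$.

\section{Escape from the Saddle Point by the Zero-Point Force}\label{sec:wave}
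We first record what the landscape looks like. The proof is in Appendix~\ref{app:landscape}.

\begin{lemma}\label{lem:landscape}
Under \eqref{eqn:standing}, there is an event $\mathcal E$ of probability $1-o(1)$ on which
$\|U^TU-I\|=o(1)$,
\begin{align*}
\max_{\|x\|\le1}\|W(x)\|\le2+o(1),\qquad
\lambda+\frac1\lambda-o(1)\le\lambda_{\max}(M(a))\le\max_{\|x\|\le1}\|M(x)\|
\le\lambda+\frac1\lambda+o(1).
\end{align*}
\end{lemma}

Write $\Lambda=\lambda+3$, so that $\|M(x)\|\le\Lambda\|x\|$ on $\mathcal E$. Once $a$ is known
approximately, it remains only to find a top eigenvector of one matrix. The main task is therefore
to find $a$. Both of our algorithms start from the Gaussian wave packet
\begin{align}\label{eqn:packet}
\varphi(x)\,\phi_0(y),\qquad \varphi(x)\propto e^{-m\|x\|^2/4},\qquad
\phi_0(y)\propto e^{-\|y\|^2/2}.
\end{align}
In the state $\varphi$, the position has law $\mathcal N(0,I/m)$ and the momentum has law
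$\mathcal N(0,mI/4)$.

Set $\tau=\log n$, $T=2\tau^2$ and $g(t)=\tau^{-1/2}\sech^2(t/\tau)$. We consider the equation
\begin{align}\label{eqn:schrodinger}
i\frac{\partial}{\partial t}\Psi=\frac12\Big[-\Delta_y+\|y\|^2
+g(t)\,f\Big(\frac{x}{\|x\|},y\Big)\Big]\Psi,\qquad -T\le t\le T.
\end{align}
The variable $x$ is infinitely heavy. It does not move, but it accumulates momentum.

\begin{algorithm}[htbp]
\caption{Finding the valley by quantum simulation.}\label{algo:wave}
Prepare the packet \eqref{eqn:packet} at time $-T$ and evolve it by \eqref{eqn:schrodinger} until
time $T$\;
Measure the momentum $p\in\R^m$ of the register $x$, and output $p/\|p\|$\;
\end{algorithm}

\subsection{A Single Oscillator}
For fixed $x$, equation \eqref{eqn:schrodinger} splits into one oscillator for each eigenvalue
$\mu$ of $M(x/\|x\|)$. Let $\xi_\mu$ solve
\begin{align}\label{eqn:ode}
\xi''+(1-\mu g(t))\,\xi=0,
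\end{align}
with the same value and derivative as $e^{-it}$ at $t=-T$.

\begin{lemma}\label{lem:oscillator}
Uniformly over $|\mu|,|\mu'|\le\Lambda$, we have $|\xi_\mu(t)|=1+o(1)$ on $[-T,T]$, and for large
$n$,
\begin{align}\label{eqn:pair}
\Big|\int_{-T}^Tg(t)\,\xi_\mu(t)\,\xi_{\mu'}(t)\,\d t\Big|\le\frac1n.
\end{align}
\end{lemma}

\begin{proof}
The energy $|\xi'|^2+(1-\mu g)|\xi|^2$ has derivative $-\mu g'|\xi|^2$. Since $\sup g$ and
$\int|g'|$ are $o(1)$, Gr\"onwall's inequality gives $|\xi|^2+|\xi'|^2=2+o(1)$. The Wronskian
$\operatorname{Im}(\bar\xi\xi')=-1$ is conserved, so $|\xi||\xi'|\ge1$. Together these give
$|\xi|=1+o(1)$.

For \eqref{eqn:pair}, consider the rectangle $|\operatorname{Re}t|\le T$,
$-\tau\le\operatorname{Im}t\le0$. There $g$ is analytic and $|g(t)|\le4g(\operatorname{Re}t)$, so
$\xi_\mu$ extends analytically. We follow the vector $(\xi,\xi')$ along the other three sides.

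On the vertical sides $|g|\le16e^{-4\tau}$, and the propagator of \eqref{eqn:ode} has norm
$O(e^\tau)$. By variation of parameters, $(\xi,\xi')$ differs from $(e^{-it},-ie^{-it})$ by
$O(\tau e^{-3\tau})$ on the left side. In particular its norm at $-T-i\tau$ is $O(e^{-\tau})$.
Along the bottom side, the flow with $\mu=0$ preserves the norm. The norm therefore grows by a
factor of at most $\exp(\Lambda\int|g|)=e^{O(\sqrt\tau)}$, and it stays below $e^{-\tau+o(\tau)}$.
On the right side it is then at most $e^{o(\tau)}$.

By Cauchy's theorem, the integral in \eqref{eqn:pair} is at most
$e^{-2\tau+o(\tau)}+e^{-4\tau+o(\tau)}\le1/n$ in absolute value.
\end{proof}

\subsection{Effectiveness of the Zero-Point Force}
\begin{theorem}\label{thm:schrodinger}
Assume \eqref{eqn:standing} and $r\ge m$. With high probability, the output of
Algorithm~\ref{algo:wave} is within $o(1)$ of $a$. The evolution time is $4\log^2n$.
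\end{theorem}

\begin{proof}
Work on $\mathcal E$. For $x\ne0$, write $\bar x=x/\|x\|$ and $P_x=I-\bar x\bar x^T$, and let
\[
N_i=\partial_{x_i}M(\bar x)=M(P_xe_i)/\|x\|.
\]
The final state is $\Psi=\varphi(x)V_x\phi_0$, where $V_x$ is the evolution of the register $y$.
Duhamel's formula gives
\begin{align}\label{eqn:duhamel}
-i\partial_{x_i}\Psi=V_x\Big[-i\partial_{x_i}\varphi
+\frac\varphi2\int_{-T}^Tg(t)\,y(t)^TN_i\,y(t)\,\d t\Big]\phi_0,
\end{align}
where $y(t)$ is the position operator in the Heisenberg picture. The point $x=0$ is harmless,
because $\varphi/\|x\|$ is square integrable for $m\ge3$.

Use an eigenbasis of $M(\bar x)$, with eigenvalues $\mu_j$. The Heisenberg equation for $y_j(t)$ is
\eqref{eqn:ode}, so $y_j(t)=(\xi_{\mu_j}b_j+\bar\xi_{\mu_j}b_j^\dagger)/\sqrt2$, where the $b_j$
are annihilation operators with $b_j\phi_0=0$. Put $h(\mu)=\frac14\int_{-T}^Tg|\xi_\mu|^2$. Then
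\begin{align}\label{eqn:force}
\frac12\int_{-T}^T g\,y(t)^TN_i\,y(t)\,\d t\;\phi_0=F_i(x)\,\phi_0
+\frac14\sum_{j,k}(N_i)_{jk}\Big(\int_{-T}^T g\,\bar\xi_{\mu_j}\bar\xi_{\mu_k}\Big)
b_j^\dagger b_k^\dagger\phi_0,
\end{align}
where $F_i(x)=\tr\big(N_i\,h(M(\bar x))\big)$. By \eqref{eqn:pair}, the last term has norm at most
$\|N_i\|_F/n\le\Lambda/(\sqrt n\|x\|)$.

Let $h_0=\sqrt\tau/2$ and $v=\lambda rh_0a$. By \eqref{eqn:duhamel} and \eqref{eqn:force}, the
measured momentum satisfies
\begin{align}\label{eqn:momentum}
\E_p\|p-v\|^2=\|(-i\nabla_x-v)\Psi\|^2\le3\Big(\frac{m^2}4+\E_x\|F(x)-v\|^2+O(m/n)\Big),
\end{align}
where $x\sim\mathcal N(0,I/m)$.

It remains to estimate $F$. Write $H=h(M(\bar x))$. Lemma~\ref{lem:oscillator} gives
$\|H-h_0I\|=o(h_0)$, and \eqref{eqn:model} gives
\begin{align*}
F(x)=\frac{\lambda\tr(U^THU)}{\|x\|}\,P_xa+\frac{P_x\omega}{\|x\|},\qquad\omega_i=\tr(W_iH).
\end{align*}
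Here $\tr(U^THU)=(1+o(1))rh_0$ uniformly in $x$, and $\E_x\big\|P_xa/\|x\|-a\big\|^2=o(1)$. So the
first term equals $v$ up to a mean square error of $o(\|v\|^2)$.

For the second term, fix $x$ and condition on $a$, $U$ and $W(\bar x)$, which determine $H$. The
matrices $W(e)$ with $e\perp\bar x$ are independent of these. Hence $P_x\omega$ is centered
Gaussian with covariance $(2\|H\|_F^2/n)P_x$. This is at most $3h_0^2I$ on the event
$\|M(\bar x)\|\le\Lambda$, which contains $\mathcal E$. It follows that
$\E[\mathbf 1_{\mathcal E}\|P_x\omega\|^2]\le3mh_0^2$.

Since $m\le r$ and $h_0\to\infty$, inequality \eqref{eqn:momentum} gives
$\E[\mathbf 1_{\mathcal E}\|p-v\|^2]=o(\|v\|^2)$. Markov's inequality completes the proof.
\end{proof}

\begin{remark}
Consider classical particles started from the same Gaussian law of positions and momenta. They
receive the same mean impulse. Their $b_j$ are random numbers, so the terms $\bar b_jb_k$
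fluctuate, and the impulse has noise of order at least $\sqrt n$ in each coordinate, up to
logarithms. In \eqref{eqn:force} these terms vanish because $b_j^\dagger b_k\phi_0=0$.
\end{remark}

\section{Global Minimization by the Quantum Evaluation Oracle}\label{sec:oracle}
To obtain a query bound, we do not simulate \eqref{eqn:schrodinger}. We replace the slow pulse by
three quadratic phases that return the packet exactly to its ground state.

\subsection{Implementing the Zero-Point Phase}
\begin{lemma}\label{lem:shear}
Let $B$ be real symmetric with $\|B\|\le1$, and let $p_y=-i\nabla_y$. Then
\begin{align}\label{eqn:shear}
e^{-\frac i2y^T\tan(B/2)y}\;e^{-\frac i2p_y^T\sin(B)p_y}\;e^{-\frac i2y^T\tan(B/2)y}\,\phi_0
=e^{-\frac i2\tr B}\phi_0.
\end{align}
\end{lemma}

\begin{proof}
Since $\phi_0$ is a product in every orthonormal basis, it suffices to treat one eigenvalue $\mu$.
Let $b=\tan(\mu/2)$ and $s=\sin\mu$. The first factor maps $e^{-y^2/2}$ to $e^{-zy^2/2}$ with
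$z=1+ib$. Free evolution for time $s$ maps this to
\[
(1+isz)^{-1/2}\exp\Big(-\frac{zy^2}{2(1+isz)}\Big).
\]
The branch is the principal one, since $\operatorname{Re}(1+is'z)\ge\cos\mu>0$ for $s'$ between $0$
and $s$. Now $1+isz=e^{i\mu}$ and $ze^{-i\mu}=1-ib$. The last factor therefore leaves
$e^{-i\mu/2}e^{-y^2/2}$.
\end{proof}

\begin{proposition}\label{prop:kick}
There is a circuit \textsc{Kick}, controlled by the register $x$ and making $O(\log n)$ evaluation
queries, with the following property. Let $\chi$ be a fixed Gaussian state of its ancillas. If
$\|M(x)\|\le3$, then \textsc{Kick} maps $\phi_0\otimes\chi$ to within $O(1/n)$ of
$e^{-i\tr M(x)/6}\,\phi_0\otimes\chi$.
\end{proposition}

\begin{proof}
Put $B=M(x)/3$. By polarization,
\begin{align}\label{eqn:polar}
f(x,y-z)-f(x,y+z)=12\,z^TBy.
\end{align}
So two queries apply the phase $e^{\mp iz^TBy}$. If $z$ is the momentum of a register $w$, this is
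the translation $w\mapsto w\pm By$.

Let $d=\lceil3\log_2n\rceil$. On the disc $|\mu|\le2$, both $\tan(\mu/2)$ and $\sin\mu$ are bounded
by $4$. Their Taylor coefficients therefore satisfy $c_0=0$ and $|c_k|\le4\cdot2^{-k}$, and
truncation at degree $d$ has error $O(n^{-3})$ on $[-1,1]$.

Let $\chi$ consist of registers $w_1,\dots,w_d\in\R^n$ in centered Gaussian states of width
$n^{-3}$ per coordinate. Apply $w_1\mapsto w_1+By$, and then $w_{k+1}\mapsto w_{k+1}+Bw_k$ for
$k=1,\dots,d-1$. Apply the phase $\exp(-\frac i2\sum_kc_k\,y^Tw_k)$, and undo the translations.
This costs $4d$ queries. Its net effect is multiplication by
\[
\exp\Big(-\frac i2\sum_{k\le d}c_k\,y^TB^ky+i\theta\Big),\qquad|\theta|\le2\|y\|\sum_{k}\|w_k\|.
\]
This implements the outer factors of \eqref{eqn:shear}. Conjugation by the Fourier transform of $y$
gives the middle factor.

We compare the factors one at a time on the ideal intermediate states. By the proof of
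Lemma~\ref{lem:shear}, the relevant variable ($y$ or $p_y$) is centered Gaussian with covariance at
most $I$ in each of them. Each factor thus has error $O(n\cdot n^{-3})$ from the truncation and
$O(dn\cdot n^{-3})$ from $\theta$.
\end{proof}

\subsection{Proof of Our Quantum Speedup}
\begin{algorithm}[htbp]
\caption{Global minimization with evaluation queries.}\label{algo:query}
Prepare the packet \eqref{eqn:packet} and the ancilla state $\chi$\;
Apply \textsc{Kick} $J=\lceil100m/(\epsilon r)\rceil$ times\;
Measure the momentum $p$ of the register $x$, and set $\hat x=-p/\|p\|$\;
Run $O(\log n)$ steps of the power method on $M(\hat x)+\Lambda I$ from a random unit vector,
obtaining $\hat y$\;
Output $(\hat x,\hat y)$\;
\end{algorithm}

\begin{theorem}\label{thm:quantum}
Assume \eqref{eqn:standing} and $r/\sqrt m\to\infty$, and fix $\epsilon\in(0,1)$.
Algorithm~\ref{algo:query} makes $O((1+m/r)\log n)$ quantum evaluation queries. With high
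probability its output satisfies $f(\hat x,\hat y)\le\min f+\epsilon$.
\end{theorem}

\begin{proof}
Work on $\mathcal E$. For $x\sim\mathcal N(0,I/m)$ we have $\|x\|\to1$ and $\ip ax\to0$ in
probability. Hence $\|M(x)\|\le\|W(x)\|+\lambda|\ip ax|\|U\|^2\le3$ on all but $o(1)$ of the mass of
$\varphi$.

Let $c=(\tr M_i)_{i\le m}$. Since $J=o(n)$, Proposition~\ref{prop:kick} shows that the state after
Line~2 is within $o(1)$ of $e^{-iJ\ip cx/6}\varphi\otimes\phi_0\otimes\chi$. So the law of $p$ is
within $o(1)$ of $\mathcal N(-Jc/6,\,mI/4)$ in total variation.

We have $c=\lambda\|U\|_F^2\,a+(\tr W_i)_{i\le m}$. Here $\|U\|_F^2=(1+o(1))r$, and the second
vector has law $\mathcal N(0,2I)$, so its norm is $o(r)$ with high probability. Therefore, with
high probability,
\[
\Big\|-\frac{6p}{J\lambda r}-a\Big\|\le\frac{3m}{J\lambda r}+o(1),\qquad\text{and so}\qquad
\|\hat x-a\|\le\frac{6\epsilon}{100\lambda}+o(1).
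\]
Since $\Lambda\le4\lambda$, Lemma~\ref{lem:landscape} gives
$\lambda_{\max}(M(\hat x))\ge-\min f-\epsilon/3$.

By Lemma~\ref{lem:known}(e), Line~4 loses at most another $\epsilon/3$. Each of its matrix-vector
products takes two queries: apply \eqref{eqn:polar} to narrow packets and measure $w$. The error
tends to zero with the width of the packets, so its total effect can be made smaller than
$\epsilon/3$.
\end{proof}

\section{Lower Bound for Classical Gradient Methods}\label{sec:lower}
\begin{theorem}\label{thm:classical}
Assume \eqref{eqn:standing} and fix $\delta\in(0,1)$. Suppose that a randomized classical algorithm
makes at most $n^{1-\delta}/(m+r^2)$ queries and outputs $(x,y)$ with $\|x\|,\|y\|\le1$. Then with
high probability $\ip ax=o(1)$ and $\|M(x)\|\le2+o(1)$. In particular, $f(x,y)\ge-2-o(1)$.
\end{theorem}

We give the algorithm a stronger oracle. In one \emph{round} it chooses $y$ and receives
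$M_1y,\dots,M_my$. Two rounds simulate one classical query. By fixing the random seed and
orthogonalizing, we may assume that the algorithm is deterministic and that its queries
$y_1,\dots,y_q$ are orthonormal, with
\begin{align}\label{eqn:budget}
q\,(m+r^2)\le2n^{1-\delta}.
\end{align}
All estimates below are uniform over such algorithms.

Let $\P_1$ be the law \eqref{eqn:model}. Let $\P_0$ be the law in which $M_i=W_i$ and $a$ is
independent of the matrices. Let $\F_t$ be generated by $a$ and the answers in the first $t$
rounds. We will prove that $\P_0$ and $\P_1$ are close on $\F_q$.

Put $Q_t=\sum_{s\le t}y_sy_s^T$. For a symmetric matrix $X$, define
\[
\Gamma_t(X)=\sum_{s\le t}(I-Q_s)Xy_sy_s^T,\qquad D_t(X)=\sum_{s\le t}(y_s^TXy_s)\,y_sy_s^T.
\]
The part of $X$ that is visible after $t$ rounds is
\[
X_t^{\vis}=X-(I-Q_t)X(I-Q_t)=\Gamma_t(X)+\Gamma_t(X)^T+D_t(X).
\]
From now on, write $M=M(a)$, $W=W(a)$, $\Gamma_t=\Gamma_t(M)$ and $D_t=D_t(M)$. We use the
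parameters
\begin{align}\label{eqn:params}
K=n^{\delta/20},\qquad\alpha=\frac1{10\lambda^2K^2},\qquad\eta=n^{-\delta/4}=o(\alpha).
\end{align}
We call a quantity \emph{negligible} if it is $O(e^{-n^c})$ for some $c>0$.

\begin{lemma}\label{lem:fresh}
Under either law, the following hold except with negligible probability.
\begin{enumerate}
\item[(a)] $\sum_i\Gamma_q(W_i)\Gamma_q(W_i)^T\preceq4I$.
\item[(b)] For all $t\le q$, $\|\Gamma_t(W)^T\Gamma_t(W)-Q_t\|\le\eta$ and $\|D_t(W)\|\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $a$ and $U$. By Lemma~\ref{lem:known}(f), we can write
$(I-Q_s)W_iy_s=z_{s,i}-z'_{s,i}$. Here $z'_{s,i}=\sum_{s'\le s}\gamma_{s',s,i}\,y_{s'}$ has
auxiliary independent $\mathcal N(0,1/n)$ coefficients, and the $z_{s,i}$ are independent
$\mathcal N(0,I/n)$ vectors.

Apply Lemma~\ref{lem:known}(a), using $mq\le2n^{1-\delta}$. The matrix with columns $z_{s,i}$ has
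all singular values $1+O(n^{-\delta/2})$, and the matrix with columns $z'_{s,i}$ has norm
$O(n^{-\delta/2})$. So the $mq$ vectors $(I-Q_s)W_iy_s$ have Gram matrix $I+O(n^{-\delta/2})$ in
operator norm. This gives (a), and since $\|a\|=1$ it also gives the first part of (b). Finally,
each $y_s^TWy_s$ has law $\mathcal N(0,2/n)$.
\end{proof}

\subsection{The Algorithm Cannot Run the Power Method on $M(a)$}
Consider the strictly triangular matrix and the event
\[
C_t=Q_t\Gamma_t=\sum_{s<s'\le t}(y_{s'}^TMy_s)\,y_{s'}y_s^T,\qquad
\mathcal S_t=\big\{\|(I-\lambda C_t)^{-1}\|\le K\big\}.
\]
For the Lanczos iteration on $M$, the matrix $C_t$ is close to a shift, and the inverse has norm
about $\lambda^t$. The event $\mathcal S_t$ says that the queries contain no such long chain. It is
$\F_{t-1}$-measurable. Also $\mathcal S_{t+1}\subseteq\mathcal S_t$, because the inverse of a
leading block of a triangular matrix is the leading block of its inverse.

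\begin{lemma}\label{lem:subcritical}
$\P_0(\mathcal S_q)=1-o(1)$.
\end{lemma}

\begin{proof}
Under $\P_0$, the matrices $C^{(i)}=Q_q\Gamma_q(W_i)$ are independent of $a$, and
$C_q=\sum_ia_iC^{(i)}$. Fix them, and assume that $\sum_iC^{(i)}C^{(i)T}\preceq4Q_q$, as
Lemma~\ref{lem:fresh}(a) allows. Then $\|C_q\|\le2$. For a word $w\in[m]^k$, let $C^w$ and $a_w$ be
the corresponding products. Induction on $k$ gives $\sum_w\|C^w\|_F^2\le4^kq$.

Let $k$ be even. The matrix $(\E\,a_wa_{w'})_{w,w'}$ has the same nonzero eigenvalues as the kernel
$\ip a{a'}^k$ on the sphere. This kernel is nonnegative and has constant row integral
$\E\,a_1^k\le(k/m)^{k/2}$, which therefore bounds its norm. Hence
\begin{align}\label{eqn:words}
\E_a\|(\lambda C_q)^k\|_F^2\le q\,\big(4\lambda^2\sqrt{k/m}\big)^k.
\end{align}
Take $k$ to be an even integer nearest to $\log n/\sqrt{\log(m/\log n)}$. By \eqref{eqn:standing},
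$k=o(\log n)$ and $k\log(m/k)/\log n\to\infty$. So the right side of \eqref{eqn:words} tends to
zero, and $\|(\lambda C_q)^k\|\le1/2$ with high probability. In that case
\[
\|(I-\lambda C_q)^{-1}\|\le2\sum_{j<k}(2\lambda)^j=n^{o(1)}\le K.\qedhere
\]
\end{proof}

\subsection{The Posterior of the Spike}
In this subsection all probabilities are under $\P_1$. Write $S=\lambda UU^T$. Given $a$, the
matrices $M(e)$ with $e\perp a$ do not involve $U$. Multiplying the Gaussian likelihoods from
Lemma~\ref{lem:known}(f), we find that the density of $U$ given $\F_t$ is proportional to
$e^{-nH_t(U)}$, where
\[
H_t(U)=\tfrac12\|U\|_F^2-\tfrac12\tr(M_t^{\vis}S)+\tfrac14\|S_t^{\vis}\|_F^2.
\]
The last two terms are together bounded below in $U$. The density thus has Gaussian tails, and we
may integrate by parts.

Let $G=U^TU$ and $\Omega_t=U^TQ_tU$. Then
$\|S_t^{\vis}\|_F^2=\lambda^2\big(2\tr(G\Omega_t)-\tr\Omega_t^2\big)$, and so
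\begin{align}\label{eqn:gradient}
\nabla H_t=A_tU+\lambda^2Q_tU(G-I)+\lambda^2(I-Q_t)U\Omega_t,
\end{align}
where
\begin{align}\label{eqn:A}
A_t=I-\lambda M_t^{\vis}+\lambda^2Q_t
=(I-\lambda\Gamma_t)^T(I-\lambda\Gamma_t)-\lambda D_t-\lambda^2(\Gamma_t^T\Gamma_t-Q_t).
\end{align}
Define the events
\[
\mathcal G_t=\{A_t\succeq\alpha I\}\in\F_t,\qquad\mathcal B=\{\|G-I\|>\eta\}.
\]
Note that $\mathcal G_0$ always holds. We may assume that $q\ge1$, so $r=O(\sqrt n)$ by
\eqref{eqn:budget}. By Lemma~\ref{lem:known}(a), $\mathcal B$ has negligible probability, and
$\|U\|$ has bounded moments of every fixed order.

\begin{lemma}\label{lem:overlap}
For $1\le t\le q$ and large $n$, we have
$\P_1\big(\mathcal G_{t-1}\cap\{\|Q_tU\|_F>\eta\}\big)\le n^{-10}$.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the span of $y_1,\dots,y_t$ and $My_1,\dots,My_{t-1}$. It is
$\F_{t-1}$-measurable and has rank at most $2q$. It commutes with $A_{t-1}$, because the symmetric
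matrix $A_{t-1}-I$ has its range inside that span. Put $\rho=\|\Pi U\|_F^2$, so that
$\rho\ge\|Q_tU\|_F^2$. On $\mathcal G_{t-1}$, equation \eqref{eqn:gradient} gives
\begin{align*}
\ip{\nabla H_{t-1}}{\Pi U}
&=\tr(U^T\Pi A_{t-1}U)+\lambda^2\tr\big(\Omega_{t-1}(G-I)\big)
+\lambda^2\tr\big(U^T(\Pi-Q_{t-1})U\,\Omega_{t-1}\big)\\
&\ge\big(\alpha-\lambda^2\|G-I\|\big)\rho.
\end{align*}
Here the last trace is nonnegative, as the trace of a product of two positive semidefinite
matrices. Outside $\mathcal B$, the lower bound is at least $\alpha\rho/2$.

The vector field $\rho^k\Pi U$ has divergence at most $(2qr+2k)\rho^k$. Integrate by parts against
the posterior given $\F_{t-1}$, and then average over $\mathcal G_{t-1}$. For each fixed $k\ge0$,
this gives
\[
\frac\alpha2\,\E[\rho^{k+1};\mathcal G_{t-1}]\le\frac{2qr+2k}n\,\E[\rho^k;\mathcal G_{t-1}]
+\text{negligible}.
\]
By \eqref{eqn:budget}, \eqref{eqn:params} and induction,
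$\E[\rho^k;\mathcal G_{t-1}]=O(n^{-0.9\delta k})$. Since $\eta^2=n^{-\delta/2}$, Markov's
inequality with $k=\lceil30/\delta\rceil$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:good}
For $1\le t\le q$, we have
$\P_1\big(\mathcal S_t\setminus\bigcap_{s\le t}\mathcal G_s\big)=O(n^{-9})$.
\end{lemma}

\begin{proof}
Suppose that $\mathcal S_s$ and $\mathcal G_{s-1}$ hold. By Lemmas~\ref{lem:fresh}
and~\ref{lem:overlap}, outside an event of probability $O(n^{-10})$ we also have
$\|Q_sU\|_F\le\eta$, $\|U\|\le2$, and the bounds of Lemma~\ref{lem:fresh}(b). The matrices
$\Gamma_s(S)$ and $D_s(S)$ then have Frobenius norm at most $\|SQ_s\|_F\le2\lambda\eta$. As
$M=W+S$, it follows that
\[
\|\Gamma_s^T\Gamma_s-Q_s\|=O(\eta),\qquad\|D_s\|=O(\eta),\qquad\|\Gamma_s\|\le2.
\]
Since $\Gamma_s=\Gamma_sQ_s$, we have
$(I-\lambda\Gamma_s)^{-1}=I+\lambda\Gamma_s(I-\lambda C_s)^{-1}$, which has norm at most
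$3\lambda K$. Now \eqref{eqn:A} gives
$A_s\succeq\big((3\lambda K)^{-2}-O(\eta)\big)I\succeq\alpha I$, so $\mathcal G_s$ holds. Sum over
the first index $s\le t$ at which $\mathcal G_s$ fails.
\end{proof}

The next bound says that the posterior second moment of $U$ remains within a factor $O(1/\alpha)$
of its prior value $(r/n)I$, in every direction.

\begin{proposition}\label{prop:posterior}
Let $\Sigma_t=\E[UU^T\mid\F_t]$. For $1\le t\le q$, we have
$\E\big[\|\Sigma_t\|^2;\mathcal S_t\big]=O\big(r^2/(n\alpha)^2\big)$.
\end{proposition}

\begin{proof}
Integration by parts gives $\E[\nabla H_t\,U^T\mid\F_t]=(r/n)I$. By \eqref{eqn:gradient},
\[
A_t\Sigma_t=\frac rnI-\lambda^2Q_t\,\E[U(G-I)U^T\mid\F_t]
-\lambda^2(I-Q_t)\,\E[U\Omega_tU^T\mid\F_t].
\]
Let $\mathcal B_t=\mathcal B\cup\{\|Q_tU\|_F>\eta\}$. Outside $\mathcal B_t$, both $U(G-I)U^T$ and
$U\Omega_tU^T$ lie between $-\eta UU^T$ and $\eta UU^T$. So on $\mathcal G_t$,
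\[
\alpha\|\Sigma_t\|\le\frac rn+2\lambda^2\eta\|\Sigma_t\|+\beta_t,\qquad
\beta_t=2\lambda^2\,\E\big[(1+\|U\|)^4\mathbf 1_{\mathcal B_t}\mid\F_t\big].
\]
Since $\eta=o(\alpha)$, this gives $\|\Sigma_t\|\le2(r/n+\beta_t)/\alpha$ on $\mathcal G_t$. By
Jensen's inequality, the Cauchy--Schwarz inequality and Lemma~\ref{lem:overlap}, we have
$\E[\beta_t^2;\mathcal G_{t-1}]=O(n^{-5})$. This proves the bound on
$\mathcal G_{t-1}\cap\mathcal G_t$. By Lemma~\ref{lem:good}, the rest of $\mathcal S_t$ contributes
at most $(\E\|U\|^8)^{1/2}\cdot O(n^{-4.5})$.
\end{proof}

\subsection{Proof of the Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:classical}]
Consider the stopped experiment in which round $t$ is answered only if $\mathcal S_t$ holds. This
is well defined because $\mathcal S_t\in\F_{t-1}$. We compare the laws of $a$ and the stopped
transcript under $\P_1$ and $\P_0$.

Condition on $\F_{t-1}$, and choose an orthonormal basis of $\R^m$ that starts with $a$. By
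Lemma~\ref{lem:known}(f), the new data in round $t$ can be rescaled to a vector that is standard
Gaussian under $\P_0$. Under $\P_1$ it is a standard Gaussian plus the independent shift
\[
\theta=\big(\sqrt n\,(I-Q_t)Sy_t,\ \sqrt{n/2}\;y_t^TSy_t,\ 0,\dots,0\big).
\]
The gradient of the logarithm of the likelihood ratio is $\E_1[\theta\mid\F_t]$, and its squared
norm is at most $n\lambda^2\|\Sigma_t\|^2$. Combine the logarithmic Sobolev inequality
(Lemma~\ref{lem:known}(d)), the chain rule for relative entropy, and
Proposition~\ref{prop:posterior}. The relative entropy between the two stopped experiments is at
most
\[
\frac{n\lambda^2}2\sum_{t=1}^q\E_1\big[\|\Sigma_t\|^2;\mathcal S_t\big]
=O\Big(\frac{qr^2}{n\alpha^2}\Big)=O(n^{-0.8\delta}).
\]
By Pinsker's inequality, their total variation distance is $o(1)$. By
Lemma~\ref{lem:subcritical}, stopping has probability $o(1)$ under $\P_0$, and hence also under
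$\P_1$. So $\P_0$ and $\P_1$ are within $o(1)$ on $\F_q$.

Under $\P_0$ the output $x$ is independent of $a$, so $\E_0\ip ax^2\le1/m$. Thus $\ip ax=o(1)$ with
high probability under $\P_1$ as well. Finally, Lemma~\ref{lem:landscape} gives
$\|M(x)\|\le\|W(x)\|+\lambda|\ip ax|\|U\|^2\le2+o(1)$.
\end{proof}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:quantum}, and from
Theorem~\ref{thm:classical} applied with $\delta/2$. The two theorems also give the statement about
poor local minima.

\begin{corollary}\label{cor:local}
Under the assumptions of Theorem~\ref{thm:main}, fix $\kappa\in(2,\lambda+1/\lambda)$, and let
\[
\Phi(x,y)=\kappa\|y\|^2+f(x,y)+\|y\|^4,\qquad\|x\|\le1,\quad y\in\R^n.
\]
Each of the following holds with high probability.
\begin{enumerate}
\item Every feasible point $(x,0)$ with $\lambda\ip ax\le(\kappa-2)/2$ is a local minimum of value
$0$, while $\min\Phi=-(\lambda+1/\lambda-\kappa)^2/4+o(1)$.
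\item $O(\log n)$ quantum evaluation queries find a point with $\Phi\le\min\Phi+\epsilon$.
\item Any given classical algorithm with $n^{1-\delta}$ queries fails to output a feasible point
with $\Phi<0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Queries to $\Phi$ and to $f$ are equivalent, and
$\min_y\Phi(x,y)=-\frac14\max\{\lambda_{\max}(M(x))-\kappa,0\}^2$. At the points in Part~1, and
near them, Lemma~\ref{lem:landscape} gives $\lambda_{\max}(M(x))<\kappa$. The same lemma gives the
value of $\min\Phi$. For Part~2, run Algorithm~\ref{algo:query} with a smaller constant $\epsilon$,
and rescale $\hat y$ to have squared norm $(\lambda+1/\lambda-\kappa)/2$. Part~3 follows from the
bound $\|M(x)\|\le2+o(1)$ in Theorem~\ref{thm:classical}.
\end{proof}

\appendix
\section{Auxiliary Lemmas}\label{app:aux}
\subsection{The Landscape}\label{app:landscape}
\begin{proof}[Proof of Lemma~\ref{lem:landscape}]
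The bound on $U^TU$ follows from Lemma~\ref{lem:known}(a), since $r=o(n)$.

Condition on $U$, and let $P$ project onto its range. For a fixed unit $x$, the matrix $W(x)$ is
GOE. For unit vectors $y,y'$, the increment of $y^TW(x)y$ has variance
$\frac2n\|yy^T-y'y'^T\|_F^2\le\frac4n\|y-y'\|^2$. Compare this process with
$2\ip\gamma y/\sqrt n$, where $\gamma\sim\mathcal N(0,I)$. Lemma~\ref{lem:known}(b) gives
$\E\lambda_{\max}(W(x))\le2$ and
\[
\E\lambda_{\max}(W(x)+\lambda P)\le\max_{0\le s\le1}\big(\lambda s+2\sqrt{1-s}\big)+2\sqrt{r/n}
=\lambda+\frac1\lambda+o(1).
\]
By Gaussian concentration, each of these two eigenvalues exceeds its mean by $\zeta$ with
probability at most $e^{-n\zeta^2/4}$. Take a union bound over a $\zeta$-net of the unit sphere of
$\R^m$. Its size is at most $(3/\zeta)^m=e^{o(n)}$. Letting $\zeta\to0$ slowly, and using
$W(-x)=-W(x)$, we obtain
\[
\max_{\|x\|=1}\|W(x)\|\le2+o(1),\qquad
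\max_{\|x\|=1}\lambda_{\max}(W(x)+\lambda P)\le\lambda+\frac1\lambda+o(1).
\]
The upper bound on $\|M(x)\|$ follows, since $M(x)\preceq W(x)+(\lambda+o(1))P$ and
$M(-x)=-M(x)$.

For the lower bound, let $u$ be the first column of $U$. Then $M(a)\succeq W(a)+\lambda uu^T$ and
$\|u\|\to1$, so Lemma~\ref{lem:known}(c) applies.
\end{proof}

\subsection{Existing Lemmas}
\begin{lemma}\label{lem:known}
The following facts are known.
\begin{enumerate}
\item[(a)] \emph{Gaussian matrices~\cite{ds}.} Let $Z$ be an $N\times k$ matrix of independent
standard Gaussians, with $k\le N$. With probability at least $1-2e^{-s^2/2}$, all singular values
of $Z$ lie within $\sqrt k+s$ of $\sqrt N$. The upper bound persists if a fixed set of entries is
replaced by zeros, by Jensen's inequality and Gaussian concentration.
\item[(b)] \emph{Sudakov--Fernique~\cite{at}.} If two bounded Gaussian processes have the same mean
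function, and the increments of the first have variance at most that of the increments of the
second, then the expected supremum of the first is at most that of the second.
\item[(c)] \emph{Spiked GOE~\cite{bgn}.} If $W$ is GOE, $u$ is an independent unit vector and
$\lambda>1$, then $\lambda_{\max}(W+\lambda uu^T)\to\lambda+1/\lambda$ in probability.
\item[(d)] \emph{Logarithmic Sobolev inequality~\cite{gross}.} If a probability measure $\nu$ has
density $L$ with respect to a standard Gaussian measure, then its relative entropy is at most
$\frac12\E_\nu\|\nabla\log L\|^2$.
\item[(e)] \emph{Power method~\cite{kw}.} Fix $\zeta>0$. For any positive semidefinite $n\times n$
matrix, $O(\zeta^{-1}\log n)$ steps from a uniformly random unit vector give a Rayleigh quotient of
at least $(1-\zeta)\lambda_{\max}$, with probability $1-o(1)$.
\item[(f)] \emph{Adaptive conditioning~\cite{ser}.} Suppose that independent GOE matrices $W_i$ are
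queried at orthonormal vectors $y_1,y_2,\dots$, each determined by the earlier answers. Given those
answers, the vectors $(I-Q_s)W_iy_s$ and the scalars $y_s^TW_iy_s$ are independent, with laws
$\mathcal N(0,(I-Q_s)/n)$ and $\mathcal N(0,2/n)$.
\end{enumerate}
\end{lemma}

\begin{thebibliography}{99}
\small
\bibitem{zll} C.~Zhang, J.~Leng, T.~Li. Quantum algorithms for escaping from saddle points.
\emph{Quantum} 5:529, 2021.
\bibitem{jordan} S.~P.~Jordan. Fast quantum algorithm for numerical gradient estimation.
\emph{Phys. Rev. Lett.} 95:050501, 2005.
\bibitem{zl21} C.~Zhang, T.~Li. Escape saddle points by a simple gradient-descent based algorithm.
NeurIPS 2021.
\bibitem{gkns} A.~Garg, R.~Kothari, P.~Netrapalli, S.~Sherif. Near-optimal lower bounds for convex
optimization for all orders of smoothness. NeurIPS 2021.
\bibitem{zl23} C.~Zhang, T.~Li. Quantum lower bounds for finding stationary points of nonconvex
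functions. ICML 2023.
\bibitem{rm} E.~Richard, A.~Montanari. A statistical model for tensor PCA. NeurIPS 2014.
\bibitem{chl} A.~M.~Childs, S.-H.~Hung, T.~Li. Quantum query complexity with matrix-vector
products. arXiv:2102.11349.
\bibitem{gzl} W.~Gong, C.~Zhang, T.~Li. Robustness of quantum algorithms for nonconvex
optimization. arXiv:2212.02548.
\bibitem{lsl} Y.~Liu, W.~J.~Su, T.~Li. On quantum speedups for nonconvex optimization via quantum
tunneling walks. \emph{Quantum} 7:1030, 2023.
\bibitem{herman} D.~Herman et al. Mechanisms for quantum advantage in global optimization of
nonconvex functions. Preprint, 2025.
\bibitem{lwwz} J.~Leng, K.~Wu, X.~Wu, Y.~Zheng. (Sub)exponential quantum speedup for optimization.
Preprint, 2025.
\bibitem{childs} A.~M.~Childs. Quantum lower bounds for convex optimization and real matrix-vector
query problems. arXiv:2609.05679.
\bibitem{aug} B.~Augustino et al. Near-optimal quantum lower bounds for convex optimization via
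Fourier rank. arXiv:2609.09035.
\bibitem{hsss} S.~B.~Hopkins, T.~Schramm, J.~Shi, D.~Steurer. Fast spectral algorithms from
sum-of-squares proofs: tensor decomposition and planted sparse vectors. STOC 2016.
\bibitem{adgm} A.~Anandkumar, Y.~Deng, R.~Ge, H.~Mobahi. Homotopy analysis for tensor PCA. COLT
2017.
\bibitem{shender} E.~F.~Shender. Antiferromagnetic garnets with fluctuationally interacting
sublattices. \emph{Sov. Phys. JETP} 56, 1982.
\bibitem{paeth} A.~W.~Paeth. A fast algorithm for general raster rotation. Graphics Interface 1986.
\bibitem{jain} S.~Jain, V.~Iyer, R.~D.~Somma, N.~Bao, S.~P.~Jordan. Efficient quantum Hermite
transform. Preprint, 2025.
\bibitem{quesada} N.~Quesada. What's my phase again? Computing the vacuum-to-vacuum amplitude of
quadratic bosonic evolution. arXiv:2507.06154.
\bibitem{ser} M.~Simchowitz, A.~El Alaoui, B.~Recht. Tight query complexity lower bounds for PCA
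via finite sample deformed Wigner law. arXiv:1804.01221.
\bibitem{hutch} R.~A.~Meyer, C.~Musco, C.~Musco, D.~P.~Woodruff. Hutch++: optimal stochastic trace
estimation. SOSA 2021.
\bibitem{ds} K.~R.~Davidson, S.~J.~Szarek. Local operator theory, random matrices and Banach
spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{at} R.~J.~Adler, J.~E.~Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{bgn} F.~Benaych-Georges, R.~R.~Nadakuditi. The eigenvalues and eigenvectors of finite, low
rank perturbations of large random matrices. \emph{Adv. Math.} 227, 2011.
\bibitem{gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1975.
\bibitem{kw} J.~Kuczy\'nski, H.~Wo\'zniakowski. Estimating the largest eigenvalue by the power and
Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.} 13, 1992.
\end{thebibliography}

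\end{document}
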